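# COMPARISON OF RADEMACHER AVERAGES THROUGH THEIR INCREMENTS: CONVEX SETS, AND THE OPTIMAL LOSS WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

The comparison theorem of Ledoux and Talagrand bounds Rademacher averages whose coordinates are contracted one at a time. We show that, up to a numerical constant, its conclusion holds for every process indexed by a convex set and vanishing at the origin whose increments have smaller even moments than those of the Rademacher process. This proves a conjecture of Bednorz and Martynek for convex sets. For general sets the conjecture is false: for $N$ points in $\mathbb R^n$, the best constant has order $\log\log m/\log\log\log m$ for large $m=\min(n,N)$. Using a recent decomposition theorem of Hu, Wang and Wu, we extend the result on convex sets to independent symmetric multipliers with log-concave tails.

**1. Introduction.** Let $(\varepsilon_i)$ be independent symmetric signs. For $t\in\ell^2$ and $T\subset\ell^2$, put

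$$B(t)=\sum_i\varepsilon_it_i,\qquad b(T)=\sup_{S\subset T}E\max_{t\in S}B(t).$$

Here and below $S$ is a nonempty finite set. We regard $\mathbb R^n$ as a subspace of $\ell^2$. Norms of sequences are written $|\cdot|_1$, $|\cdot|_2$, $|\cdot|_\infty$, and $\|\cdot\|_p$ is the $L_p$ norm of a random variable. For a real process $X$, set $\|X\|_S=\max_{t\in S}|X_t|$. The letter $K$ stands for positive numerical constants whose value may vary. Finally,

$$Lx=\max(1,\log x),\qquad \kappa(x)=LLx/LLLx .$$

We call a process $(X_t)_{t\in T}$ *dominated* if

$$\|X_t-X_s\|_p\le\|B(t)-B(s)\|_p,\qquad s,t\in T,\quad p=2,4,6,\dots \tag{1}$$

The basic example is $X_t=\sum_i\varepsilon_i\varphi_i(t_i)$, where the $\varphi_i$ are contractions of $\mathbb R$ vanishing at $0$. For this example, Ledoux and Talagrand ([9], Theorem 5) proved that

$$E\Phi\big(\tfrac12\|X\|_S\big)\le\tfrac32\,E\Phi(\|B\|_S) \tag{2}$$

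for every convex nondecreasing $\Phi:\mathbb R_+\to\mathbb R_+$. The factor $3/2$ was removed in [10], Theorem 4.12, and Maurer [13] compared expected suprema for contractions acting on blocks of coordinates. These arguments depend on the product structure of $X$. The Gaussian theory needs no such structure, since by Talagrand's majorizing measure theorem [16] a comparison of increments is enough.

Bednorz and Martynek ([3], Conjecture 2) conjectured a Rademacher analogue: if a map $\varphi:T\to\ell^2$ is a contraction for each of the norms $\|B(\cdot)\|_p$, $p\ge2$, then $b(\varphi(T))\le Kb(T)$. The natural tool is the theorem of Bednorz and Latała [2], which places $T$ in the sum of an $\ell^1$ ball and a set of controlled Gaussian width. However, the resulting chaining passes through points outside $T$, where $\varphi$ is not defined. In [3] the conclusion is obtained when $\varphi$ extends to this larger set, when the elements of $T$ have disjoint supports, and under a different hypothesis on the "Gaussian parts" of the increments.

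The case of a linear map on a subspace corresponds to a problem of Oleszkiewicz [8]. It was recently solved in [4], by means of a theorem of Zhao [19] on log-concave vectors. As noted in [4], Section 3.1, that proof uses the hypothesis on all linear combinations. Our purpose is to settle the nonlinear question, whose answer turns out to depend on convexity.

Section 2 contains the main construction. We convert the decomposition of [2] into a martingale of barycenters, which gives a chaining that never leaves the convex hull of the index set.

Section 3 gives the comparison theorem (Theorem 5). If $T$ is convex, $0\in T$, and $X$ is any dominated process with $X_0=0$, then

$$E\Phi(\|X\|_S)\le E\Phi(K\|B\|_S)$$

for $S\subset T$ and $\Phi$ as in (2). The tails can be compared as well. For centered processes we also allow arbitrary deterministic offsets, and in that form condition (1) is necessary and sufficient up to constants. The process need not be linear in $t$, nor a sum of independent terms. The theorem contains (2) and the solution of Oleszkiewicz's problem up to the value of the constant. Our constant depends on that of [2], and it does not improve the explicit constants known in those two special cases.

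Section 4 deals with sets that are not convex. For every dominated process on a finite set $S\subset\mathbb R^n$ we prove that

$$E\max_{s,t\in S}|X_t-X_s|\le K\,\kappa\big(\min(n,\operatorname{Card}S)\big)\,b(S).$$

The factor has the optimal order, even for $X_t=B(\varphi(t))$ with $\varphi$ a contraction for every symmetric norm. Thus the conjecture of [3] is true for convex sets and false in general.

Section 5 extends the comparison on convex sets to independent symmetric multipliers with log-concave tails. That section alone relies on the preprint [5].

Several ideas are borrowed. Fixing the law of the maximizing index goes back to Fernique, and was developed by Liu [11] and, for Rademacher processes, by Liu and Zadik [12]. Chaining with information in place of cardinality appears in [1], and conditional means serve as a chain in the subgaussian comparison of [7]. Offsets are obtained by the tensorization method of [11, 18, 15]. The new point in the convex case is the treatment of the $\ell^1$ part in Lemma 2.

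**2. Chaining along barycenters.** Let $S\subset\ell^2$ be finite. An increasing sequence $(\mathcal A_k)_{k\ge0}$ of partitions of $S$ is *admissible* if $\mathcal A_0=\{S\}$ and $\operatorname{Card}\mathcal A_k\le2^{2^k}$. Write $A_k(t)$ for the cell containing $t$.

A *normalized decomposition* of $S$ consists of maps $a,g:S\to\ell^2$ with $t=a(t)+g(t)$, an admissible sequence, and numbers $D_k(t)$. We require that $D_k(t)$ depend only on $k$ and $A_k(t)$, that it be at least the $\ell^2$ diameter of $g(A_k(t))$, and that

$$|a(t)|_1\le1,\qquad\sum_{k\ge0}2^{k/2}D_k(t)\le1,\qquad t\in S. \tag{3}$$

Theorem 1.1 of [2] and the majorizing measure theorem ([16]; [17], Chapter 2) together give the following statement.

*There is a numerical constant $K_0$ such that every finite $S\subset\ell^2$ with $b(S)\le1/K_0$ has a normalized decomposition.*

Fix a probability $\mu$ charging every point of $S$. Functions on $S$ are treated as random variables on $(S,\mu)$, and partitions as $\sigma$-fields. The entropy of a partition is $H(\mathcal F)=-\sum_{C\in\mathcal F}\mu(C)\log\mu(C)$. We use the chain rule, the fact that conditioning reduces entropy, and the inequality

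$$H(\mathcal F)\le\sum_{C\in\mathcal F}\mu(C)\log\frac1{w(C)}\qquad\text{if }w>0,\ \sum_Cw(C)\le1. \tag{4}$$

A *filtration* will be an increasing sequence of partitions $(\mathcal F_j)_{j\ge0}$ which starts at $\{S\}$ and consists of singletons for large $j$. Given a filtration, put $d_jf=E(f\mid\mathcal F_{j+1})-E(f\mid\mathcal F_j)$. Let also

$$\psi_j(x)=\min(2^jx^2,|x|),\qquad x\in\mathbb R,$$

and note that $\psi_j(x+y)\le4\psi_j(x)+4\psi_j(y)$.

**PROPOSITION 1.** *Given $\mu$ and a normalized decomposition of $S$, there is a filtration such that*

$$\sum_{j\ge0}2^{-j}H(\mathcal F_{j+1})\le30,\qquad\sum_{j\ge0}2^j|d_jg|_2^2\le2, \tag{5}$$

*and, for every coordinate $i$,*

$$\sum_{j\ge0}E\psi_j(d_ja_i)\le160\,E|a_i|. \tag{6}$$

*If each $D_k(t)$ is also at least $2^{k/2}$ times the $\ell^\infty$ diameter of $g(A_k(t))$, then in addition $|d_jg|_\infty\le2^{-j}$ for all $j$.*

**PROOF.** We first index the partitions by scale. Let

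$$k_j(t)=\min\{k\ge0:\ D_k(t)\le2^{k/2}2^{-j}\}.$$

By (3), this number is finite and $k_0=0$. It is nondecreasing in $j$, and $k_j$ is constant on $A_{k_j(t)}(t)$. The sets $A_{k_j(t)}(t)$ therefore form an increasing sequence of partitions $\mathcal G_j$, with $\mathcal G_0=\{S\}$.

Give a cell on which $k_j=k$ the weight $2^{-2^k-k-1}$. These weights sum to at most $1$, so (4) gives $H(\mathcal G_j)\le2E2^{k_j}$. If $k_j(t)=k\ge1$, then $2^{-j}<2^{-(k-1)/2}D_{k-1}(t)$. Summing a geometric series for each $k$, we get

$$\sum_j2^{-j}2^{k_j(t)}\le2+4\sum_{k\ge1}2^{(k-1)/2}D_{k-1}(t)\le6.$$

Similarly, $k_j(t)=k$ implies $2^jD_k(t)\le2^{k/2}$, whence

$$\sum_j2^jD_{k_j(t)}(t)^2\le2\sum_k2^{k/2}D_k(t)\le2. \tag{7}$$

Now replace $\mathcal G_j$ by the partition into singletons for all $j$ beyond a sufficiently large index. This gives a filtration with $\sum_j2^{-j}H(\mathcal G_j)\le13$.

Suppose that $(\mathcal F_j)$ is any filtration with $\mathcal F_j$ finer than $\mathcal G_j$. At a point $t$, both $E(g\mid\mathcal F_j)$ and $E(g\mid\mathcal F_{j+1})$ lie in the convex hull of $g(A_{k_j(t)}(t))$. The second inequality of (5) then follows from (7), and the last assertion of the proposition from the definition of $k_j$. We are thus free to refine $(\mathcal G_j)$, and the next lemma uses this freedom to handle $a$.

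**LEMMA 2.** *Let $(\mathcal G_j)$ be a filtration and let $z:S\to\ell^1$ have nonnegative coordinates. There is a filtration $(\mathcal F_j)$, with $\mathcal F_j$ finer than $\mathcal G_j$, such that*

$$\sum_j2^{-j}H(\mathcal F_j)\le\sum_j2^{-j}H(\mathcal G_j)+2E|z|_1$$

*and $\sum_jE\psi_j(d_jz_i)\le40\,Ez_i$ for every $i$.*

**PROOF.** We construct $\mathcal F_j$ together with a remainder $r_j\ge0$ such that $z-r_j$ is $\mathcal F_j$-measurable. At step $j$, the coordinates whose remainder has a large conditional mean are revealed with precision $2^{-j}$.

Start with $r_0=z$ and $\mathcal F_0=\{S\}$. Given $r_j$ and $\mathcal F_j$, put

$$R_j=E(r_j\mid\mathcal F_j),\qquad I_j=\{i:\ 2^jR_{j,i}>2\},\qquad N_{j,i}=\lfloor2^jr_{j,i}\rfloor\,1_{\{i\in I_j\}}.$$

The random set $I_j$ is finite and $\mathcal F_j$-measurable. Define

$$r_{j+1}=r_j-2^{-j}N_j,\qquad\mathcal F_{j+1}=\mathcal F_j\vee\mathcal G_{j+1}\vee\sigma(N_j).$$

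The remainders stay nonnegative, so

$$\sum_j2^{-j}N_{j,i}\le z_i. \tag{8}$$

Moreover, on $\{i\in I_j\}$,

$$E(N_{j,i}\mid\mathcal F_j)\ge2^jR_{j,i}-1\ge2^{j-1}R_{j,i}\ge1. \tag{9}$$

On each cell of $\mathcal F_j$, apply (4) to the values of $N_j$ with the weights $\prod_{i\in I_j}2^{-1-N_{j,i}}$. Together with (9), this gives

$$H(N_j\mid\mathcal F_j)\le E\big(\operatorname{Card}I_j+|N_j|_1\big)\le2E|N_j|_1.$$

Hence $H(\mathcal F_{j+1})\le H(\mathcal F_j)+H(\mathcal G_{j+1}\mid\mathcal G_j)+2E|N_j|_1$, and by induction

$$H(\mathcal F_j)\le H(\mathcal G_j)+2\sum_{l<j}E|N_l|_1.$$

Multiply by $2^{-j}$, sum, and use (8). This proves the entropy estimate.

Now fix a coordinate $i$ and omit it from the notation. Let $\Omega_j=\{i\in I_j\}$. Since $z-r_j$ is $\mathcal F_j$-measurable,

$$R_j+d_jz=E(r_j\mid\mathcal F_{j+1})\ge R_{j+1}\ge0. \tag{10}$$

In particular $E(|d_jz|\mid\mathcal F_j)\le2R_j$. By (9) and (8),

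$$\sum_jE\big(\psi_j(d_jz)1_{\Omega_j}\big)\le4\sum_j2^{-j}EN_j\le4Ez. \tag{11}$$

Outside $\Omega_j$ we use the concave function $u(x)=x/(1+x)$. For $x\ge0$ and $x+h\ge0$,

$$u(x)+u'(x)h-u(x+h)=\frac{h^2}{(1+x)^2(1+x+h)}.$$

This is nonnegative, and it is at least $\min(h^2,|h|)/36$ when $x\le2$. Take $x=2^jR_j$ and $h=2^jd_jz$. The linear term has mean zero. With $u_j(x)=x/(1+2^jx)$, we obtain

$$\tfrac1{36}E\big(\psi_j(d_jz)1_{\Omega_j^c}\big)\le Eu_j(R_j)-Eu_j(R_j+d_jz)\le Eu_j(R_j)-Eu_{j+1}(R_{j+1}).$$

The last step uses (10), together with the facts that $u_j$ is increasing and $u_{j+1}\le u_j$. The right-hand side telescopes, and its sum is at most $u_0(R_0)\le Ez$. Combined with (11), this proves the lemma. □

To finish the proof of Proposition 1, apply Lemma 2 to $z=(a^+,a^-)$, for which $|z|_1\le1$. Then

$$\sum_j2^{-j}H(\mathcal F_{j+1})=2\sum_j2^{-j}H(\mathcal F_j)\le2(13+2)=30.$$

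Inequality (6) follows from $\psi_j(d_ja_i)\le4\psi_j(d_ja_i^+)+4\psi_j(d_ja_i^-)$. □

**3. Comparison on convex sets.** We first compare expected suprema, and then deduce the other forms of the comparison. Given a filtration on $(S,\mu)$, let $M_j(t)$ be the barycenter of the cell of $\mathcal F_j$ containing $t$. Then $M_0$ is constant and $M_j(t)=t$ for large $j$. For a decomposition $t=a(t)+g(t)$, we have $M_{j+1}-M_j=d_ja+d_jg$.

**LEMMA 3.** *Let $X$ be a centered process on a convex set $T\supset S$. Suppose that functions $c_j:\ell^2\to[0,\infty]$ satisfy*

$$E\exp\big(2^j(X_t-X_s)\big)\le\exp\big(2^jc_j(t-s)\big),\qquad s,t\in T,\ j\ge0.$$

*Let $\theta$ have law $\mu$, with arbitrary dependence on $X$. Then, for any filtration,*

$$EX_\theta\le\sum_{j\ge0}\Big(2^{-j}H(\mathcal F_{j+1})+Ec_j(M_{j+1}-M_j)\Big).$$

**PROOF.** We may assume that the right-hand side is finite. By convexity, all the points $M_j(t)$ belong to $T$. Fix $j$. For $C\in\mathcal F_{j+1}$ and any $t\in C$, put

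$$Z_C=X_{M_{j+1}(t)}-X_{M_j(t)}-c_j\big(M_{j+1}(t)-M_j(t)\big).$$

If $C(\theta)$ is the cell containing $\theta$, then

$$E\big(\mu(C(\theta))\exp(2^jZ_{C(\theta)})\big)\le\sum_C\mu(C)E\exp(2^jZ_C)\le1.$$

Jensen's inequality gives $EZ_{C(\theta)}\le2^{-j}H(\mathcal F_{j+1})$. Sum over $j$ and use $EX_{M_0}=0$. □

**PROPOSITION 4.** *Let $T\subset\ell^2$ be convex, and let $X$ be a centered process such that*

$$Ee^{\lambda(X_t-X_s)}\le Ee^{\lambda B(t-s)},\qquad s,t\in T,\ \lambda\in\mathbb R. \tag{12}$$

*Then $E\max_{t\in S}X_t\le K_1b(S)$ for all finite $S\subset T$, where $K_1=678K_0$.*

**PROOF.** Let $\theta$ be the first maximizer of $X$ on $S$ in some fixed order, and let $\mu$ be its law. Discard the points of mass zero, which does not increase $b(S)$. If one point remains, then $EX_\theta=0$. Otherwise $b(S)>0$, and by scaling $T$ and $X$ together we may assume $b(S)=1/K_0$.

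Take a normalized decomposition and the filtration of Proposition 1. Since $\log\cosh x\le\min(x^2,|x|)$, Lemma 3 applies with $c_j(x)=\sum_i\psi_j(x_i)$. We have

$$c_j(M_{j+1}-M_j)\le4\cdot2^j|d_jg|_2^2+4\sum_i\psi_j(d_ja_i).$$

By (3), (5) and (6), $EX_\theta\le30+8+640=678$. □

We come to the main result. By monotone convergence it extends to countable sets $S$.

**THEOREM 5.** *Let $T\subset\ell^2$ be convex, let $(X_t)_{t\in T}$ satisfy (1), and let $S\subset T$ be finite.*

(i) *If $X$ is centered, then for every $f:S\to\mathbb R$,*

$$E\max_{t\in S}\big(X_t+f(t)\big)\le E\max_{t\in S}\big(KB(t)+f(t)\big).$$

(ii) *If $0\in T$ and $X_0=0$, then for every convex nondecreasing $\Phi:\mathbb R_+\to\mathbb R_+$,*

$$E\Phi(\|X\|_S)\le E\Phi(K\|B\|_S).$$

(iii) *If $0\in T$ and $X_0=0$, then for every $u>0$,*

$$P\{\|X\|_S>Ku\}\le16\,P\{\|B\|_S>u\}.$$

**PROOF.** (i) Subtracting $X_{t_0}$ for a fixed $t_0\in T$ leaves the left-hand side unchanged, so we may assume that $X$ is square integrable. Let $Z=X_t-X_s$, and let $Z'$ be an independent copy. By Jensen's inequality and (1),

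$$Ee^{\lambda Z/2}\le Ee^{\lambda(Z-Z')/2}\le\sum_{k\ge0}\frac{\lambda^{2k}EZ^{2k}}{(2k)!}\le Ee^{\lambda B(t-s)}.$$

Thus $X/2$ satisfies (12).

Let $\theta$ maximize $X_t+f(t)$ on $S$, and put $\bar f=Ef(\theta)$. Fix $\delta>0$ and consider the nonempty set

$$S_m=\Big\{(t^1,\dots,t^m)\in S^m:\ \sum_{r\le m}f(t^r)\ge m(\bar f-\delta)\Big\}.$$

Let $(X^r,\theta^r)$ be independent copies of $(X,\theta)$. The process $\frac12\sum_rX^r_{t^r}$ satisfies (12) on the convex subset $T^m$ of $(\ell^2)^m$. Proposition 4 and the definition of $S_m$ give

$$\frac1mE\max_{S_m}\sum_rX^r_{t^r}\le\frac{2K_1}m\,b(S_m)\le E\max_{t\in S}\big(2K_1B(t)+f(t)\big)-\bar f+\delta.$$

By the Cauchy–Schwarz inequality, the left-hand side is at least

$$EX_\theta-2\big(E\|X\|_S^2\big)^{1/2}P\{(\theta^1,\dots,\theta^m)\notin S_m\}^{1/2}.$$

The last probability tends to $0$ by the law of large numbers. Letting $m\to\infty$ and then $\delta\to0$ proves (i) with $K=2K_1$.

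(ii) Multiplying $X$ by one independent sign, we may assume that it is centered. We may also add $0$ to $S$. For $u\ge0$, apply (i) with $f(0)=0$ and $f=-u$ elsewhere. This gives

$$E\big(\max_SX_t-u\big)^+\le E\big(2K_1\|B\|_S-u\big)^+.$$

The function $\Phi-\Phi(0)$ is a positive mixture of the functions $(x-u)^+$, $u\ge0$. Hence $E\Phi(\max_SX_t)\le E\Phi(2K_1\|B\|_S)$, and the same holds for $-X$. Apply these two inequalities to $\Phi(2\,\cdot)$. Since $\|X\|_S\le\max_SX_t+\max_S(-X_t)$, convexity gives (ii) with $K=4K_1$.

(iii) We argue as in [4], Corollary 2.4. Let $q=P\{\|B\|_S>u\}$; we may assume $q\le1/16$. Kahane's inequality ([6], Chapter 2) states that $P\{\|B\|_S>2v\}\le4P\{\|B\|_S>v\}^2$ for all $v>0$. By iteration,

$$P\{\|B\|_S>2^ku\}\le q(4q)^{2^k-1}\le4^{-k}q,\qquad k\ge0.$$

Therefore $E(\|B\|_S-u)^+\le2uq$. By (ii) and Markov's inequality,

$$P\{\|X\|_S>8K_1u\}\le\frac1uE\Big(\frac{\|X\|_S}{4K_1}-u\Big)^+\le2q.\qquad\square$$

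Hypothesis (1) cannot be weakened in (i), except by a constant. Indeed, for $S=\{s,t\}$ and all $f$, the conclusion says that $X_t-X_s$ is smaller than $KB(t-s)$ in the convex order. This implies (1) for $X/K$.

We end the section with some consequences. Call a norm on $\mathbb R^n$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. Each norm $\|B(\cdot)\|_p$ is symmetric. Taking $X_t=B(\varphi(t))$ in Theorem 5 gives the conjecture of [3] for convex sets.

**COROLLARY 6.** *Let $T\subset\ell^2$ be convex, and let $\varphi:T\to\ell^2$ be a contraction for each of the norms $\|B(\cdot)\|_p$, $p$ even. Then $b(\varphi(T))\le Kb(T)$. In particular, this holds if $T\subset\mathbb R^n$ is convex and $\varphi:T\to\mathbb R^n$ is a contraction for every symmetric norm.*

To recover (2) up to a constant for an arbitrary finite $S$, apply (ii) on $T=\operatorname{conv}(S\cup\{0\})$. Coordinatewise contractions are defined there, and (1) follows by expanding the even powers.

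To recover the linear comparison of [4], let $Y=\sum_i\varepsilon_iy_i$ be a Rademacher series in $\mathbb R^d$. Let $V$ be a centered random vector with $\|\langle x,V\rangle\|_p\le\|\langle x,Y\rangle\|_p$ for all $x$ and all even $p$. On the subspace of sequences $t=(\langle x,y_i\rangle)_i$, put $X_t=\langle x,V\rangle$. This is well defined almost surely, by the case $p=2$. Then (i) says that $V$ is smaller than $KY$ in the convex order.

**4. Arbitrary index sets.** Without convexity, barycenters are no longer available. We project the chain onto the index set instead, and so pay for the $\ell^1$ part at each step. Taking fewer and longer steps reduces this cost but increases that of the Gaussian part. Theorem 7 balances the two costs, and Theorem 9 shows that the balance is optimal.

**THEOREM 7.** *Let $S\subset\mathbb R^n$ be finite, and let $(X_t)_{t\in S}$ satisfy (1). Then*

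$$E\max_{s,t\in S}|X_t-X_s|\le K\,\kappa\big(\min(n,\operatorname{Card}S)\big)\,b(S).$$

*For finite $S\subset\ell^2$, the same holds with $n=\infty$.*

**PROOF.** We use the elementary bound $\|B(x)\|_p\le\min(|x|_1,\sqrt p\,|x|_2)$. We may assume $b(S)=1/K_0$ and take a normalized decomposition. After projection, $a$ and $g$ have values in $\mathbb R^n$.

Put $y=LL\min(n,\operatorname{Card}S)$. Choose $\rho=2^h$, $h$ an integer, with $2\sqrt y\le\rho<4\sqrt y$, and let $p_k=\rho^{2k}$ for $k\ge0$. The dimension enters through the following lemma.

**LEMMA 8.** *For finite $n$ there are maps $Q_k$ from the unit ball of $\ell_1^n$ into $\mathbb R^n$ such that $Q_0=0$, $Q_k$ takes at most $e^{3p_k}$ values, and*

$$\sum_{k\ge0}\|B(x-Q_kx)\|_{p_{k+1}}\le20+\frac{3LLn}{\log\rho},\qquad|x|_1\le1.$$

**PROOF.** Let $\delta_k=(Ln)/p_k$. For $k\ge1$, let $Q_k$ round each coordinate toward zero to a multiple of $\delta_k$. The vector $Q_kx/\delta_k$ is a sum of $\lfloor1/\delta_k\rfloor$ elements of $\{0,\pm e_1,\dots,\pm e_n\}$. So $Q_k$ takes at most $(2n+1)^{1/\delta_k}\le e^{3p_k}$ values.

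For all $k\ge0$, the $i$th coordinate of $x-Q_kx$ has modulus at most $\min(|x_i|,\delta_k)$. Assume that $|x_i|$ is nonincreasing, and put $x_i=0$ for $i>n$. Then

$$\|B(x-Q_kx)\|_{p_{k+1}}\le\sum_{i\le p_{k+1}}\min(|x_i|,\delta_k)+\Big(p_{k+1}\sum_{i>p_{k+1}}x_i^2\Big)^{1/2}. \tag{13}$$

The $p_k$ are distinct powers of $2$. Hence the second terms in (13) sum to at most

$$\sum_{l\ge0}2^{l/2}\sum_{j\ge l}2^{j/2}|x_{2^j}|\le4\sum_{j\ge0}2^j|x_{2^j}|\le8.$$

For the first terms, put $\alpha_i=\max(|x_i|,1/(iLn))$ for $i\le n$, so that $\sum_i\alpha_i\le3$. Fix $i$. The indices $k$ with $\delta_k<\alpha_i$ contribute at most $2\alpha_i$ in total. Every other contributing index satisfies

$$i\rho^{-2}\le p_k\le i(Ln)^2.$$

There are at most $2+LLn/\log\rho$ such indices, and each contributes at most $\alpha_i$. Summing over $i$ proves the lemma. □

We return to the theorem. Let $k^*$ be the least $k\ge1$ with $p_k\ge\log\operatorname{Card}S$. For $k<k^*$, let $g_k(t)$ be the value of $g$ at a fixed point of the cell $A_{2hk}(t)$. The map $g_k$ takes at most $2^{p_k}$ values, and by (3),

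$$\sum_{k<k^*}\|B(g(t)-g_k(t))\|_{p_{k+1}}\le\sum_k\rho^{k+1}D_{2hk}(t)\le\rho.$$

If $n<\operatorname{Card}S$, put $w_k(t)=g_k(t)+Q_ka(t)$. Otherwise put $w_k(t)=g_k(t)$; then $a(t)$ costs at most $1$ at each of the $k^*\le1+y/\log\rho$ steps. In both cases $w_0$ is constant, $w_k$ takes at most $e^{4p_k}$ values, and

$$\sum_{k<k^*}\|B(t-w_k(t))\|_{p_{k+1}}\le\Gamma:=\rho+20+\frac{3y}{\log\rho}\le K\frac y{Ly}.$$

For $k<k^*$, let $\pi_k(t)$ be the point of $S$ nearest to $w_k(t)$ in the norm $\|B(\cdot)\|_{p_{k+1}}$, with ties broken in a fixed order. In this norm, $t$ is at most twice as far from $\pi_k(t)$ as from $w_k(t)$. Put $\pi_{k^*}(t)=t$. The triangle inequality and the monotonicity of moments give

$$\sum_{k=1}^{k^*}\|B(\pi_k(t)-\pi_{k-1}(t))\|_{p_k}\le4\Gamma.$$

The point $\pi_0$ does not depend on $t$, and there are at most $e^{8p_k}$ pairs $(\pi_{k-1}(t),\pi_k(t))$. By (1) and Markov's inequality, for $u\ge2e^8$,

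$$P\Big\{\max_{t\in S}|X_t-X_{\pi_0}|>4\Gamma u\Big\}\le\sum_{k\ge1}(e^8/u)^{p_k}\le2(e^8/u)^2.$$

Integration in $u$ completes the proof of Theorem 7. □

**THEOREM 9.** *For every $N\ge2$ there are a set $S\subset\mathbb R^N$ with $2\le\operatorname{Card}S\le N$ and a map $\varphi:S\to\mathbb R^N$, which is a contraction for every symmetric norm, such that*

$$b(\varphi(S))\ge K^{-1}\kappa(N)\,b(S).$$

**PROOF.** Fix an integer $m\ge2$, and now put $p_k=m^{4k}$. Consider a rooted tree of depth $m$ in which each vertex of level $k-1$ has $2^{p_k}$ children. Level $k$ has at most $e^{2p_k}$ vertices. For a leaf $x$, let $x_k$ be its ancestor at level $k$.

To each vertex $v$ of level $k\ge1$, attach a set $J_v$ of $p_{k+1}$ coordinates and a subset $I_v\subset J_v$ of $p_k$ coordinates. The sets $J_v$ are disjoint. Each leaf $x$ also receives one further coordinate of its own, with unit vector $e_x$. Write $u(J)=1_J/\operatorname{Card}J$, and define

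$$t_x=e_x+m\sum_{k=1}^mu(J_{x_k}),\qquad\varphi(t_x)=\frac14\sum_{k=1}^mu(I_{x_k}).$$

Let $S$ be the set of all the $t_x$.

We first check the contraction property. Let $\|\cdot\|$ be a symmetric norm. If $\operatorname{Card}I\ge\operatorname{Card}J$, then $\|u(I)\|\le\|u(J)\|$, because $u(I)$ is an average of permutations of $u(J)$. Suppose that the paths to $x$ and $x'$ first differ at level $k$. The two terms of level $k$ in $4(\varphi(t_x)-\varphi(t_{x'}))$ have norm at most $\|e_x\|$ each. Every later term has norm at most $\|u(J_{x_k})\|$. Thus

$$\|\varphi(t_x)-\varphi(t_{x'})\|\le\tfrac12\|e_x\|+\tfrac12\|m\,u(J_{x_k})\|\le\|t_x-t_{x'}\|.$$

The last inequality holds because $e_x$ and $m\,u(J_{x_k})$ are both coordinate projections of $t_x-t_{x'}$.

Next we bound $b(S)$. For $v$ of level $k$ we have $|m\,u(J_v)|_2=1/(m\sqrt{p_k})$. The usual bound for a maximum of subgaussian variables gives

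$$b(S)\le1+\sum_{k=1}^m\frac{\sqrt{4p_k}}{m\sqrt{p_k}}=3.$$

To bound $b(\varphi(S))$ from below, descend from the root, choosing at each step a child $v$ that maximizes $B(u(I_v))$. The signs at level $k$ are independent of the earlier choices. With probability

$$1-(1-2^{-p_k})^{2^{p_k}}\ge1-e^{-1},$$

some child has all its signs on $I_v$ equal to $+1$, and the maximum is $1$. The maximum is always at least $-1$. Its mean is therefore at least $1-2/e\ge1/4$, and so

$$b(\varphi(S))\ge m/16.$$

Finally, the number of points and the number of coordinates are both at most

$$e^{2p_m}(1+mp_{m+1})\le\exp(m^{5m}).$$

For large $N$, put $y=\log\log N$ and $m=\lfloor y/(5\log y)\rfloor$. Then $\exp(m^{5m})\le N$ and $m\ge\kappa(N)/10$, which proves the result. For bounded $N$, the identity on a two-point set is enough. □

In infinite dimension even boundedness can be lost. Choose examples $(S_k,\varphi_k)$ with $b(\varphi_k(S_k))\ge k^3b(S_k)$. Translate and scale them so that $0\in S_k$, $\varphi_k(0)=0$ and $b(S_k)=k^{-2}$, and place them on disjoint blocks of coordinates. On $T=\bigcup_kS_k$, the map $\varphi$ equal to $\varphi_k/2$ on $S_k$ is a contraction for every norm $\|B(\cdot)\|_p$. Yet $b(T)\le\sum_kk^{-2}$ and $b(\varphi(T))=\infty$.

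**5. Multipliers with log-concave tails.** Estimate (6) holds for each coordinate separately, so it can be summed with weights. This allows other multipliers. A symmetric variable $Y$ has *log-concave tails* if $u\mapsto P\{|Y|\ge u\}$ is log-concave on $\mathbb R_+$. Such a variable is distributed as $\varepsilon q(\eta)$, where $\varepsilon$ is a sign, $\eta$ is an independent standard exponential variable, and $q\ge0$ is concave and nondecreasing.

We use the following result of Hu, Wang and Wu ([5], Theorem 3.1). Let $\xi_i=\varepsilon_i\min(\eta_i,\beta_i)$ be independent, with $1\le\beta_i\le\infty$. Then every finite $S\subset\ell^2$ has a decomposition $t=a(t)+g(t)$ with

$$\max_{t\in S}\sum_i\beta_i|a_i(t)|+\gamma_2(g(S),\ell^2)+\gamma_1(g(S),\ell^\infty)\le KE\max_{t\in S}\sum_it_i\xi_i. \tag{14}$$

Here $0\cdot\infty=0$, and $\gamma_\alpha$ is the infimum of $\max_t\sum_k2^{k/\alpha}\operatorname{diam}A_k(t)$ over admissible sequences, for the indicated distance.

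**THEOREM 10.** *Let $Y_1,\dots,Y_n$ be independent nonzero symmetric variables with log-concave tails, and put $Y(t)=\sum_it_iY_i$. Let $T\subset\mathbb R^n$ be convex, and let $(X_t)_{t\in T}$ satisfy (1) with $Y$ in place of $B$. Then parts* (i) *and* (ii) *of Theorem 5 hold with $Y$ in place of $B$.*

**PROOF.** We begin with the multipliers $\xi_i$ and convex $T\subset\ell^2$. Intersect the two admissible sequences given by (14), shift the index by one, and pull back to $S$. Let $D_k(t)$ be the $\ell^2$ diameter of $g(A_k(t))$ plus $2^{k/2}$ times its $\ell^\infty$ diameter. Scale so that the expected maximum in (14) is a sufficiently small numerical constant. We then have a normalized decomposition with $\sum_i\beta_i|a_i(t)|\le1$, and all the conclusions of Proposition 1 apply.

Let $\Lambda_i(x)=\log Ee^{x\xi_i}$. For $|x|\le1$ we have $\Lambda_i(x/2)\le-\log(1-x^2/4)\le x^2$, and always $\Lambda_i(x/2)\le\beta_i|x|$. By convexity,

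$$2^{-j}\Lambda_i\big(2^j(x+x')/4\big)\le2^jx^2+\beta_i\psi_j(x')\qquad\text{if }|x|\le2^{-j}.$$

Suppose that $X$ is centered and satisfies (12) relative to the $\xi_i$. Apply Lemma 3 to $X/4$, with $c_j(x)=2^{-j}\sum_i\Lambda_i(2^jx_i/4)$. Use the last inequality with $x=d_jg_i$ and $x'=d_ja_i$. This gives $EX_\theta/4\le30+2+160$. So Proposition 4 holds for the $\xi_i$, with a constant independent of $(\beta_i)$. The proof of Theorem 5(i) then applies unchanged.

Now consider one general multiplier $Y=\varepsilon q(\eta)$, scaled so that $q(1)=1$. Then $q(x)\ge x$ on $[0,1]$, and the right derivative satisfies $q'\le1$ on $[1,\infty)$. For $l\ge0$ put

$$\beta_l=1+\operatorname{Leb}\{x\ge1:\ q'(x)\ge2^{-l}\},\qquad\widetilde Y=\sum_{l\ge0}2^{-l}\xi_l,$$

where the $\xi_l$ are independent truncated exponentials as above, with parameters $\beta_l$. We claim that $\widetilde Y$ is smaller than $2Y$ in the convex order, and that $\|Y\|_p\le K\|\widetilde Y\|_p$ for $p\ge1$.

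For the first claim, let $\tilde q(x)=\sum_l2^{-l}\min(x,\beta_l)$. This function equals $2x$ on $[0,1]$, and $\tilde q'\le2q'$ almost everywhere on $[1,\infty)$. Hence $\tilde q\le2q$. A sum is dominated in the convex order by the comonotone sum with the same marginals [14], which here is $\varepsilon\tilde q(\eta)$. Conditionally on $\eta$, this is in turn dominated by $2\varepsilon q(\eta)$.

For the second claim, concavity gives $q(\eta)\le q(p)\max(1,\eta/p)$, so $\|Y\|_p\le2q(p)$. Let $z_l$ be the length of $[1,p]\cap(\beta_{l-1},\beta_l)$, with $\beta_{-1}=1$, and let $A=\{l:z_l\ge1\}$. On the $l$th interval $q'\le2^{1-l}$, and beyond all these intervals $q'=0$. Therefore

$$q(p)\le1+2\sum_l2^{-l}z_l\le5+2\sum_{l\in A}2^{-l}z_l.$$

We have $\operatorname{Card}A\le\sum_lz_l\le p$ and $z_l\le\beta_l$. So with probability at least $\frac12(2e)^{-p}$, we have $\xi_l\ge z_l$ for all $l\in A$ and the rest of the series is nonnegative. It follows that $\sum_{l\in A}2^{-l}z_l\le4e\|\widetilde Y\|_p$. Also $\|\widetilde Y\|_p\ge E|\xi_0|\ge1-e^{-1}$. This proves the second claim.

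Make this construction independently for each $Y_i$, after rescaling the coordinates. Expanding even powers gives $\|Y(t)\|_p\le K\|\widetilde Y(t)\|_p$ for even $p$. The first part of the proof therefore applies to $X/K$, indexed by the convex image of $T$ under the injective linear map $t\mapsto(2^{-l}t_i)_{i,l}$. It yields (i) with $\widetilde Y$ in place of $B$. By the first claim, we can replace the $\widetilde Y_i$ by $2Y_i$ one at a time, which gives (i) for $Y$. Part (ii) follows from (i) as in Theorem 5. □
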